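# A Counting Proof of the Missing Cycle Equation in Tree-shaped Linear Structural Causal Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear structural causal model whose directed edges form a tree, each cycle of missing bidirected edges imposes a quadratic equation on a causal parameter. This theorem of van der Zander, Wienöbst, Bläser, and Liśkiewicz underlies their identification algorithm TreeID. Earlier proofs set up a system of bilinear equations and eliminate its unknowns. We prove the theorem by counting. The quadratic expression expands into terms that each distribute $k+1$ error variables over the $k$ missing edges, so every term contains the covariance of two uncorrelated errors and vanishes. The same count gives the discriminant in closed form. We also deduce the soundness of TreeID.

## 1 INTRODUCTION

A linear structural causal model (SCM) describes random variables $V_0,\dots,V_n$ by equations

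$$V_i=\sum_{j<i}\lambda_{ji}V_j+\varepsilon_i$$

(Bollen, 1989; Pearl, 2009). Its graph has a directed edge $j\to i$ if $\lambda_{ji}$ may be non-zero, and a bidirected edge $i\leftrightarrow j$ if the errors $\varepsilon_i$ and $\varepsilon_j$ may be correlated. To *identify* a coefficient is to recover it from the graph and the covariances $\sigma_{ij}=\operatorname{Cov}(V_i,V_j)$.

The classical tool is an instrumental variable (Wright, 1928). For example, the graph $0\to1\to2$ with the single bidirected edge $1\leftrightarrow2$ has $\lambda_{12}=\sigma_{02}/\sigma_{01}$. Extensions such as the half-trek criterion (Foygel et al., 2012) miss some identifiable coefficients. Gröbner bases find all of them, but slowly (García-Puente et al., 2010).

For models whose directed edges form a tree, van der Zander et al. (2022) found another source of equations. Their main theorem attaches a quadratic polynomial to every cycle of missing bidirected edges, by a recursion of determinants. It states that the coefficient entering the first node of the cycle is a root. Their algorithm TreeID combines these polynomials. Gupta and Bläser (2024) later obtained a complete randomized polynomial-time algorithm, which Briefs and Bläser (2025) accelerated. Van der Zander (2027) gave a complete graphical criterion.

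**Our results.** We prove the main theorem, with its original coefficients and for all parameter values, by one expansion and the pigeonhole principle (Theorem 1). The only fact about the model that enters is the bilinearity of the covariance, applied to the structural equations.

The rest of the paper derives consequences, none of which the main proof needs. We recover the bounds on the number of solutions (Corollary 1) and the soundness of TreeID (Theorem 2). Repeating the count with one error variable fewer gives the discriminant (Proposition 1). No result of the cited papers is assumed.

**Earlier Proofs of the Missing Cycle Equation.** The derivations we know regard a cycle of length $k$ as a system of $k$ equations in $k$ unknowns, and then transform the system.

- Van der Zander et al. (2022) obtain the system from two lemmas based on Drton (2018) and Foygel et al. (2012). They repeatedly remove every second unknown by cross-multiplying pairs of equations. A second calculation handles the last pair.
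- Gupta and Bläser (2024, Sections 4 and 5) show that eliminating an unknown composes two Möbius transformations, and hence multiplies two $2\times2$ matrices. This requires non-zero denominators and invertible matrices, so they use iterated resultants to cover the degenerate edges.
- Van der Zander (2027, Sections 2 and 3) writes the equations as covariances of residuals and shifts the unknowns by the true solution. After setting aside the degenerate edges, he passes to reciprocals, which makes the system linear for generic parameters.

We borrow the matrix product from the second work and the residual form of the equations from the third. Our identity (6) expresses the invariance of a determinant under a row operation. Used at a single node it gives the original cross-multiplication, and it also plays the role of van der Zander's shift.

The step we have not seen elsewhere is to use this identity at all nodes at once and then count. The earlier proofs are not long, but the count replaces their central step. No unknown is eliminated and no intermediate equation is derived. Consequently there are no denominators, resultants, rank cases, or genericity assumptions, and closing the cycle needs no separate argument.

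## 2 PRELIMINARIES

A *tree graph* $\mathcal G=(V,D,B)$ has nodes $V=\{0,\dots,n\}$, directed edges $D$ forming a tree with root $0$, and arbitrary bidirected edges $B$. Every node $i>0$ has a unique parent $p$, and we write $\lambda_i$ for $\lambda_{pi}$. The model is

$$V_0=\varepsilon_0,\qquad V_i=\lambda_iV_p+\varepsilon_i. \tag{1}$$

The errors have a positive definite covariance matrix $\Omega=(\omega_{ij})$. For $i\ne j$, the edge $i\leftrightarrow j$ is *missing* if it is not in $B$, and then $\omega_{ij}=0$. For nodes $i,j>0$ with parents $p,q$, Eq. (1) gives

$$\omega_{ij}=\operatorname{Cov}(V_i-\lambda_iV_p,\;V_j-\lambda_jV_q)=\lambda_i\lambda_j\sigma_{pq}-\lambda_i\sigma_{pj}-\lambda_j\sigma_{iq}+\sigma_{ij}. \tag{2}$$

The parameter vector $\theta$ consists of the $\lambda_i$ and the free entries of $\Omega$. By (1), the entries of $\Sigma=(\sigma_{ij})$ are polynomials in $\theta$. We write $[F]_{\mathcal G}$ for the result of substituting these polynomials into an expression $F$. Since $\theta$ ranges over a non-empty open set, a polynomial equation that holds for all $\theta$ is a polynomial identity.

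We write $|\mathit{ID}_{\mathcal G}(\lambda_i)|\le m$ if, for almost all $\theta$, the coefficient $\lambda_i$ takes at most $m$ values on the set $\{\theta':\Sigma(\theta')=\Sigma(\theta)\}$. If this holds with $m=1$, then $\lambda_i$ is *identifiable*.

## 3 MISSING CYCLE EQUATIONS

In this section, we state and prove the main theorem. A *missing cycle* is a sequence of nodes $v_1,\dots,v_k>0$ such that all edges $v_i\leftrightarrow v_{i+1}$ are missing, where $v_{k+1}=v_1$. Let $p_i$ be the parent of $v_i$.

**Definition 1** (van der Zander et al., 2022, Definition 2). Level $1$ is the list of the $k$ quadruples

$$\big(\sigma_{p_ip_{i+1}},\;-\sigma_{p_iv_{i+1}},\;-\sigma_{v_ip_{i+1}},\;\sigma_{v_iv_{i+1}}\big),\qquad i=1,\dots,k.$$

To form the next level, pair the first quadruple with the second, the third with the fourth, and so on. Replace each pair $(a,b,c,d),(a',b',c',d')$ by

$$(ac'-ba',\;\;ad'-bb',\;\;cc'-da',\;\;cd'-db'), \tag{3}$$

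and copy an unpaired last quadruple. Level $L=\lceil\log_2k\rceil+1$ consists of one quadruple $(a_1^{(L)},b_1^{(L)},c_1^{(L)},d_1^{(L)})$.

**Theorem 1** (van der Zander et al., 2022, Theorem 1). *For every missing cycle of a tree graph and all parameter values,*

$$a_1^{(L)}\lambda_{v_1}^2+\big(b_1^{(L)}+c_1^{(L)}\big)\lambda_{v_1}+d_1^{(L)}=0. \tag{4}$$

*Proof.* Write each quadruple as a matrix $\left(\begin{smallmatrix}a&b\\c&d\end{smallmatrix}\right)$, let $S_1,\dots,S_k$ be the matrices of level $1$, and put

$$J=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad e=\begin{pmatrix}1\\0\end{pmatrix},\qquad x_i=\begin{pmatrix}\lambda_{v_i}\\1\end{pmatrix}.$$

Rule (3) replaces neighbors $S,S'$ by $SJS'$. By associativity, the left-hand side of (4) is therefore

$$x_1^T\,S_1\,J\,S_2\,J\cdots J\,S_k\,x_{k+1}. \tag{5}$$

For $i=2,\dots,k$, write the $J$ in front of $S_i$ as

$$J=e\,x_i^T-x_i\,e^T, \tag{6}$$

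and multiply out. Up to sign, each term is a product of $k$ scalars $y^TS_iz$, one for each $i$, with $y\in\{x_i,e\}$ and $z\in\{x_{i+1},e\}$. The term contains $k+1$ of the vectors $x_j$: one from each of the $k-1$ copies of $J$, and two from the ends of (5). So one of its $k$ factors contains two of them. By (2), this factor is $x_i^TS_ix_{i+1}=\omega_{v_iv_{i+1}}=0$. Hence every term vanishes. ∎

The proof has a direct reading in the graph. The matrix $S_i$ holds the covariances between $(-V_{p_i},V_{v_i})$ and $(-V_{p_{i+1}},V_{v_{i+1}})$, so $x_i$ stands for the error $\varepsilon_{v_i}$. In each term, the node $v_1$ hands its error to both of its cycle edges, and every other node hands its error to one of them. Some missing edge then receives two errors.

From now on, we write the polynomial in (4) as $Q(t)=\alpha t^2+\beta t+\gamma$. Completing the square in $Q(\lambda_{v_1})=0$ gives

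$$\beta^2-4\alpha\gamma=(2\alpha\lambda_{v_1}+\beta)^2. \tag{7}$$

The following standard observation turns such equations into statements about identifiability.

**Lemma 1.** *Let $h_0,\dots,h_m$ be polynomials in the entries of $\Sigma$. If $[h_m]_{\mathcal G}\not\equiv0$ and $[\sum_r h_r\lambda_i^r]_{\mathcal G}\equiv0$, then $|\mathit{ID}_{\mathcal G}(\lambda_i)|\le m$.*

*Proof.* For almost all $\theta$, the polynomial $\sum_rh_r(\Sigma(\theta))\,t^r$ has degree $m$. Whenever $\Sigma(\theta')=\Sigma(\theta)$, the value of $\lambda_i$ at $\theta'$ is one of its roots. ∎

**Corollary 1** (van der Zander et al., 2022, Lemma 7).

1. *If $[\alpha]_{\mathcal G}\equiv0$ and $[\beta]_{\mathcal G}\not\equiv0$, then $\lambda_{v_1}$ is identifiable.*
2. *If $[\alpha]_{\mathcal G}\not\equiv0$, then $|\mathit{ID}_{\mathcal G}(\lambda_{v_1})|\le2$.*
3. *If $[\alpha]_{\mathcal G}\not\equiv0$ and $[\beta^2-4\alpha\gamma]_{\mathcal G}\equiv0$, then $\lambda_{v_1}$ is identifiable.*

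*Proof.* Apply Lemma 1 to $\beta t+\gamma$, to $Q(t)$, and, using (7), to $2\alpha t+\beta$. ∎

With $k$ errors instead of $k+1$, the count leaves only two terms, one for each direction around the cycle. This evaluates (7), as we show in Appendix A.1.

**Proposition 1.** *Let $f_i=\operatorname{Cov}(\varepsilon_{v_i},V_{p_{i+1}})$ and $g_i=\operatorname{Cov}(V_{p_i},\varepsilon_{v_{i+1}})$, and put*

$$\Delta=(-1)^kf_1\cdots f_k-g_1\cdots g_k.$$

*Then $2\alpha\lambda_{v_1}+\beta=\Delta$. In particular, the discriminant of $Q$ is $\Delta^2$.*

We claim no priority for this formula. Up to sign, $\Delta$ is the determinant of the linear system of van der Zander (2027, Theorem 5), restricted to the cycle.

## 4 THE ALGORITHM

In this section, we deduce the second theorem of van der Zander et al. (2022), the soundness of TreeID. For each node $i>0$, the algorithm stores a set $\mathrm{ID}[i]$ of at most two formulas, which is initially empty. It changes these sets only by the following operations, where $p$ and $q$ are the parents of $i$ and $j$.

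- **Root.** If $0\leftrightarrow i$ is missing, set $\mathrm{ID}[i]=\{\sigma_{0i}/\sigma_{0p}\}$.
- **Solve.** For a missing cycle with $v_1=i$ and $(\alpha,\beta)\neq(0,0)$, let $\mathrm{ID}[i]$ be the set of roots of $Q$.
- **Filter.** For such a cycle, delete from $\mathrm{ID}[i]$ every $\mu$ with $Q(\mu)\ne0$.
- **Propagate.** Let $i\leftrightarrow j$ be missing, with $i,j>0$, and let $\varphi(t)=(t\sigma_{pj}-\sigma_{ij})/(t\sigma_{pq}-\sigma_{iq})$. If the denominator is non-zero at every element of $\mathrm{ID}[i]$, set $\mathrm{ID}[j]=\varphi(\mathrm{ID}[i])$.

At the end, TreeID returns the sets that contain a single formula. The order of the operations does not matter for soundness.

All formulas and tests are evaluated through $[\cdot]_{\mathcal G}$, that is, in the field $K=\mathbb R(\theta)$ of rational functions. As in the original paper, the square root of a perfect square means one fixed choice of its two polynomial roots. By (7), every discriminant that TreeID meets is a perfect square with an explicit root. Thus all formulas have values in $K$, and the Newton iteration in Lemma 2 of that paper is not needed.

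**Theorem 2** (van der Zander et al., 2022, Theorem 2). *TreeID is sound. Every non-empty set $\mathrm{ID}[i]$ contains a formula equal to $\lambda_i$, and $|\mathit{ID}_{\mathcal G}(\lambda_i)|\le|\mathrm{ID}[i]|$. In particular, if TreeID returns $\mathrm{ID}[i]$, then $\lambda_i$ is identifiable and equals the returned formula.*

The proof, in Appendix A.2, checks one invariant against the four operations.

## 5 EXAMPLES

We first write out the count for a triangle. Then we compare Proposition 1 with two computer algebra results of van der Zander et al. (2022).

### 5.1 A Missing Triangle

Let $k=3$ and $w_i=\omega_{v_iv_{i+1}}$. The expansion of (5) is

$$Q(\lambda_{v_1})=f_1f_2\,w_3-f_1\,w_2\,g_3-w_1\,\sigma_{p_2p_3}\,w_3+w_1\,g_2g_3.$$

This identity holds whether or not the three edges are missing. If they are, each of the four terms is zero.

### 5.2 Two Models with a Confounded Root

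The models $\mathcal G_2$ and $\mathcal G_3$ in Figure 1 of the original paper have the nodes $0,\dots,4$ and contain all edges $0\leftrightarrow i$.

The model $\mathcal G_2$ has the directed edges $0\to1$, $0\to2$, and $0\to3\to4$, and no further bidirected edge. For the missing cycle $1,2,3,4$, both quadruples of level $2$ begin with $0$. So $\alpha=0$ and $\beta=\Delta$. From

$$f=(\omega_{01},\ \omega_{02},\ \omega_{33}+\lambda_3\omega_{03},\ \omega_{04}),\qquad g=(\omega_{02},\ \omega_{03},\ \omega_{04},\ \lambda_3\omega_{01})$$

we obtain $\beta=\omega_{01}\omega_{02}\omega_{04}\omega_{33}$. This is the value reported there, and it shows that $\lambda_1$ is identifiable.

The model $\mathcal G_3$ is the path $0\to1\to2\to3\to4$ with the further edge $2\leftrightarrow4$. For the missing cycle $1,2,3$, we have

$$f=(\omega_{11}+\lambda_1\omega_{01},\ \omega_{22}+\lambda_1\lambda_2\omega_{02},\ \omega_{03}),\qquad g=(\omega_{02},\ \lambda_1\omega_{03},\ \lambda_2f_1).$$

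Hence

$$\Delta=-\omega_{03}\,(\omega_{11}+\lambda_1\omega_{01})\,(\omega_{22}+2\lambda_1\lambda_2\omega_{02}),$$

and $\Delta^2$ is the discriminant reported there.

## 6 CONCLUSIONS

The missing cycle equation holds because $k+1$ errors cannot be placed on $k$ edges without two of them meeting. The proof does not use that the nodes $v_i$ are distinct, so it covers closed walks as well. It also applies in any acyclic mixed graph in which each $v_i$ has exactly one parent, an extension noted in the original paper.

We have not addressed the completeness of TreeID or the exact number of solutions. For these questions we refer to Gupta and Bläser (2024) and van der Zander (2027). It would be interesting to know whether a similar count yields useful equations for nodes with several parents.

## A MISSING PROOFS

### A.1 Proof of Proposition 1

The matrix of level $L$ is $P=S_1J\cdots JS_k$, so

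$$2\alpha\lambda_{v_1}+\beta=x_1^TPe+e^TPx_{k+1}.$$

By (1), we have $x_i^TS_ie=-f_i$ and $e^TS_ix_{i+1}=-g_i$.

Expand both summands using (6). Each term now distributes $k$ vectors $x_j$ over $k$ factors, so it vanishes unless every factor receives exactly one.

In $x_1^TPe$, the first factor already contains $x_1$. So $x_2$ must go to the second factor, then $x_3$ to the third, and so on. The only remaining term is $\prod_ix_i^TS_ie=(-1)^k\prod_if_i$.

In $e^TPx_{k+1}$, the same argument from the right selects $-x_ie^T$ from every $J$. The only remaining term is $(-1)^{k-1}\prod_ie^TS_ix_{i+1}=-\prod_ig_i$.

The two terms add up to $\Delta$, and (7) gives the discriminant. ∎

### A.2 Proof of Theorem 2

Let $K_\Sigma\subseteq K$ be the field generated over $\mathbb R$ by the $[\sigma_{ij}]_{\mathcal G}$. We regard $\mathrm{ID}[i]$ as a subset of $K$, since merging equal formulas only strengthens the claim. We show that every non-empty set has the form

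$$\mathrm{ID}[i]=\{\lambda_i,\mu\}\quad\text{with}\quad\lambda_i+\mu\in K_\Sigma\ \text{ and }\ \lambda_i\mu\in K_\Sigma. \tag{8}$$

We allow $\mu=\lambda_i$, in which case the condition says that $\lambda_i\in K_\Sigma$.

*Root.* By (1), $\sigma_{0i}-\lambda_i\sigma_{0p}=\omega_{0i}=0$. The polynomial $[\sigma_{0p}]_{\mathcal G}$ is non-zero, because it equals $1$ when $\Omega=I$ and all edge coefficients are $1$. So the stored formula equals $\lambda_i$ and lies in $K_\Sigma$.

*Solve.* By Theorem 1, $\lambda_i$ is a root of $Q\in K_\Sigma[t]$. If $\alpha=0$, then $\lambda_i=-\gamma/\beta$. Otherwise the two roots have sum $-\beta/\alpha$ and product $\gamma/\alpha$.

*Filter.* By Theorem 1, $\lambda_i$ is never deleted. Suppose that $\mu$ is deleted. By (8), the polynomial $Q(t)-\alpha(t-\lambda_i)(t-\mu)$ lies in $K_\Sigma[t]$. It has degree at most one and vanishes at $\lambda_i$ but not at $\mu$. Hence $\lambda_i\in K_\Sigma$.

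*Propagate.* There is nothing to check if $\mathrm{ID}[i]$ is empty. Otherwise $\varphi(\lambda_i)=\lambda_j$ by (2). Write the sum and the product of $\varphi(\lambda_i)$ and $\varphi(\mu)$ over the non-zero denominator $(\lambda_i\sigma_{pq}-\sigma_{iq})(\mu\sigma_{pq}-\sigma_{iq})$. This denominator and both numerators are symmetric polynomials in $\lambda_i,\mu$ over $K_\Sigma$. They are therefore polynomials in $\lambda_i+\mu$ and $\lambda_i\mu$, and so they lie in $K_\Sigma$.

Thus (8) holds throughout. It makes $\lambda_i$ a root of a monic polynomial in $K_\Sigma[t]$ of degree $|\mathrm{ID}[i]|$. After clearing denominators, Lemma 1 gives $|\mathit{ID}_{\mathcal G}(\lambda_i)|\le|\mathrm{ID}[i]|$. ∎
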